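# A Short Proof of the Optimality of Randomized Response on Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of randomizing a real-valued label under differential privacy (DP) with the least expected loss. Ghazi et al. (2023) showed that a "randomized response on bins" is optimal, by classifying the optimal vertices of a linear program and then passing to limits. We give a short, self-contained proof of their theorem in its full generality. We observe that every DP mechanism is a *fractional* randomized response, and that one randomly shifted grid rounds it to an ordinary one at no cost. The same argument removes the Lipschitz assumption from their extension to infinitely supported priors.

## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits what the output of a learning algorithm can reveal about any one training example. When the features are public and only the labels are sensitive, the relevant guarantee is *label DP* (Chaudhuri & Hsu, 2011). A simple way to obtain it is to pass each label through a DP mechanism before training. One would then like the mechanism that distorts the labels least.

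Ghazi et al. (2023) identified this mechanism for regression. For any finitely supported prior and a broad class of losses, it is optimal to group the labels into intervals, give each interval a value, and run randomized response on those values. They call this mechanism $\mathsf{RR\text{-}on\text{-}Bins}$.

Their proof first restricts to finitely many outputs and strictly monotone losses, which gives a linear program (LP). It attaches a signature matrix to each vertex, counts independent tight constraints to extract a square submatrix, and excludes patterns until the whole matrix is determined. A perturbation of the loss and a discretization of the real line then remove the two restrictions.

**Our Contributions.** We prove the same theorem without any of these steps. Randomized response on a finite set puts weight $1$ on every point of the set, and an extra weight $e^\varepsilon-1$ on one point that depends on the input. We show that *every* $\varepsilon$-DP mechanism has this form once the set is replaced by a measure $\rho$, and the favored point by a probability measure below $\rho$. We recover a finite set by sampling $\rho$ at equally spaced quantiles. The sample meets every interval with the largest probability that $\rho$ allows, and this suffices because the sublevel sets of the loss are intervals.

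The argument applies directly to arbitrary output distributions and weakly monotone losses. It uses no LP theory and no earlier structural result on DP mechanisms. The sampling scheme is classical (Madow, 1949); our contribution is the reduction that makes it applicable.

**Organization.** Section 2 fixes notation. Section 3 states the theorem and proves it in full. Section 4 discusses related work and the origins of our tools, and Section 5 concludes. Infinitely supported priors are treated in Appendix A.

## 2 Preliminaries

Let $\mathcal Y\subseteq\mathbb R$ be the set of labels. A *mechanism* $\mathcal M$ assigns to each $y\in\mathcal Y$ a Borel probability measure $M_y$ on $\mathbb R$, the law of its output on input $y$. For measures, $\mu\le\mu'$ means that $\mu(B)\le\mu'(B)$ for every Borel set $B$. Throughout, we fix $\varepsilon\ge0$ and write
$$t:=e^\varepsilon-1 .$$

**Definition 1 (DP; Dwork et al., 2006).** A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $M_y\le e^\varepsilon M_{y'}$ for all $y,y'\in\mathcal Y$.

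Given a prior $P$ on $\mathcal Y$ and a loss $\ell:\mathbb R\times\mathbb R\to\mathbb R_{\ge0}$, the expected loss of $\mathcal M$ is
$$\mathcal L(\mathcal M;P):=\mathbb E_{y\sim P}\int\ell(z,y)\,dM_y(z)\in[0,\infty].$$

We will use inverse transform sampling in the following form. If $\rho$ is a Borel measure on $\mathbb R$ of total mass $m\in(0,\infty)$, its *quantile function*
$$q(x):=\min\{z:\rho((-\infty,z])\ge x\},\qquad 0<x<m,$$
is non-decreasing, and $q^{-1}(B)$ has Lebesgue measure $\rho(B)$ for every Borel set $B$.

## 3 Optimality of Randomized Response on Bins

### 3.1 The Mechanism and the Theorem

Let $\hat{\mathcal Y}\subseteq\mathbb R$ be finite and let $\Phi:\mathcal Y\to\hat{\mathcal Y}$. The mechanism $\mathsf{RR\text{-}on\text{-}Bins}^\Phi_\varepsilon$ applies randomized response (Warner, 1965) over $\hat{\mathcal Y}$ to $\Phi(y)$. Writing $\delta_z$ for the point mass at $z$, its output law is
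$$M_y=\frac{\sum_{z\in\hat{\mathcal Y}}\delta_z+t\,\delta_{\Phi(y)}}{|\hat{\mathcal Y}|+t}.\tag{1}$$
It is $\varepsilon$-DP, since each output has weight $1$ or $e^\varepsilon$ in the numerator.

We make the same assumption on the loss as Ghazi et al. (2023). It covers, for example, the squared and absolute-value losses.

**Assumption 2.** The loss $\ell:\mathbb R\times\mathbb R\to\mathbb R_{\ge0}$ satisfies, for all $y,z\in\mathbb R$:

- (a) $\ell(\cdot,y)$ is continuous;
- (b) $\ell(\cdot,y)$ is non-increasing on $(-\infty,y]$ and non-decreasing on $[y,\infty)$;
- (c) $\ell(z,\cdot)$ is non-increasing on $(-\infty,z]$ and non-decreasing on $[z,\infty)$.

**Theorem 3 (Ghazi et al., 2023).** *Let $\ell$ satisfy Assumption 2 and let $P$ be a finitely supported distribution on $\mathcal Y\subseteq\mathbb R$. Then there are a finite set $\hat{\mathcal Y}\subseteq\mathbb R$ and a non-decreasing map $\Phi$ from $\mathcal Y$ onto $\hat{\mathcal Y}$ with*
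$$\mathcal L(\mathsf{RR\text{-}on\text{-}Bins}^\Phi_\varepsilon;P)=\inf_{\varepsilon\text{-DP }\mathcal M}\mathcal L(\mathcal M;P).$$

To prove the theorem, we define the *cost* of a non-empty finite multiset $Z$ of reals by
$$C(Z):=\frac1{|Z|+t}\;\mathbb E_{y\sim P}\Big[\sum_{z\in Z}\ell(z,y)+t\min_{z\in Z}\ell(z,y)\Big],\tag{2}$$
where sizes and sums count multiplicity. When $Z$ is a set, this is the expected loss of (1) with $\hat{\mathcal Y}=Z$ and with each label favoring its best output. In particular, $C(\{z\})=\mathbb E_{y\sim P}\,\ell(z,y)$. Let
$$\lambda:=\inf_Z C(Z).$$
The proof has two stages. Stage I shows that no $\varepsilon$-DP mechanism has expected loss below $\lambda$, and Stage II shows that $\mathsf{RR\text{-}on\text{-}Bins}$ attains $\lambda$.

### 3.2 Stage I: Rounding an Arbitrary Mechanism

**Lemma 4.** *Every $\varepsilon$-DP mechanism $\mathcal M$ satisfies $\mathcal L(\mathcal M;P)\ge\lambda$.*

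*Proof.* In this proof, $y$ ranges over the support of $P$.

*A fractional form of (1).* Let $h_y$ be the density of $M_y$ with respect to $\sum_{y'}M_{y'}$, and let $\mu$ be the measure with density $\min_y h_y$. Privacy gives $h_y\le e^\varepsilon h_{y'}$ almost everywhere, so
$$\mu\le M_y\le(1+t)\mu\qquad\text{for every }y.\tag{3}$$
If $\mu(\mathbb R)=1$, then every $M_y$ equals $\mu$, and $\mathcal L(\mathcal M;P)=\int C(\{z\})\,d\mu(z)\ge\lambda$. Otherwise, put
$$\nu_y:=\frac{M_y-\mu}{1-\mu(\mathbb R)},\qquad \rho:=\frac{t\mu}{1-\mu(\mathbb R)},\qquad m:=\rho(\mathbb R).$$
By (3), $\nu_y$ is a probability measure and $\nu_y\le\rho$. In particular, $m\ge1$. The measure $\rho+t\nu_y$ is a multiple of $M_y$ and has mass $m+t$, so
$$M_y=\frac{\rho+t\,\nu_y}{m+t}.\tag{4}$$

*Rounding.* Let $q$ be the quantile function of $\rho$. Draw $U$ uniformly from $(0,1)$ and form the multiset
$$Z:=\{\,q(U+j)\ :\ j=0,1,2,\dots,\ \ U+j<m\,\}.$$
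It is finite, and it is non-empty because $m\ge1$. Since $U+j$ is uniform on $(j,j+1)$, we have
$$\mathbb E_U|Z|=m,\qquad \mathbb E_U\sum_{z\in Z}\ell(z,y)=\int_0^m\ell(q(x),y)\,dx=\int\ell(z,y)\,d\rho(z).\tag{5}$$

Fix $y$ and $r\ge0$. By Assumption 2(b), the set $I:=\{z:\ell(z,y)\le r\}$ is an interval, possibly empty or unbounded. As $q$ is monotone, $q^{-1}(I)$ is an interval of length $\rho(I)$. The grid $U+\mathbb Z$ meets an interval of length $L$ with probability $\min\{1,L\}$. Therefore
$$\Pr_U\Big[\min_{z\in Z}\ell(z,y)>r\Big]=1-\min\{1,\rho(I)\}\le1-\nu_y(I)=\Pr_{z\sim\nu_y}[\ell(z,y)>r].$$
Integrating over $r\ge0$ gives
$$\mathbb E_U\min_{z\in Z}\ell(z,y)\le\int\ell(z,y)\,d\nu_y(z).\tag{6}$$

Combining (4), (5) and (6) with the definition (2), we obtain
$$
\begin{aligned}
(m+t)\,\mathcal L(\mathcal M;P)&=\mathbb E_{y\sim P}\Big[\int\ell(z,y)\,d\rho(z)+t\int\ell(z,y)\,d\nu_y(z)\Big]\\
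&\ge\mathbb E_U\big[(|Z|+t)\,C(Z)\big]\ \ge\ (m+t)\,\lambda.\qquad\blacksquare
\end{aligned}
$$

### 3.3 Stage II: From the Best Multiset to Bins

**Lemma 5.** *There are a finite set $\hat{\mathcal Y}$ and a non-decreasing map $\Phi$ from $\mathcal Y$ onto $\hat{\mathcal Y}$ with $\mathcal L(\mathsf{RR\text{-}on\text{-}Bins}^\Phi_\varepsilon;P)=\lambda$.*

*Proof. Choosing the outputs.* For $|Z|\ge2$, call $z\in Z$ *redundant* if the multiset $Z'$ obtained by deleting one copy of $z$ satisfies $\min_{Z'}\ell(\cdot,y)=\min_Z\ell(\cdot,y)$ for all $y\in\operatorname{supp}(P)$. In that case (2) gives
$$C(Z)=\frac{(|Z|-1+t)\,C(Z')+C(\{z\})}{|Z|+t}.$$
This is a weighted average, so one of the smaller multisets $Z'$ and $\{z\}$ costs at most $C(Z)$.

Let $k:=|\operatorname{supp}(P)|$. Each label needs only one best output, so any $Z$ with $|Z|>k$ has a redundant element. Hence $\lambda$ is also the infimum over $|Z|\le k$. Let $[a,b]$ contain $\operatorname{supp}(P)$. By Assumption 2(b), moving each element of $Z$ to its nearest point of $[a,b]$ does not raise the cost. By Assumption 2(a), $C$ is continuous on each of the compact sets $[a,b]^n$, $1\le n\le k$. Thus $\lambda$ is attained.

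Let $\hat{\mathcal Y}$ be a minimizer of least size. It has no redundant element, and hence no repeated one. Write its elements as $z_1<\dots<z_n$.

*Choosing the bins.* Set $\Phi(y):=z_1$ for $y<z_1$ and $\Phi(y):=z_n$ for $y\ge z_n$. For $z_i\le y<z_{i+1}$, set
$$\Phi(y):=\begin{cases}z_i&\text{if }\ell(z_i,y)\le\ell(z_{i+1},y),\\ z_{i+1}&\text{otherwise.}\end{cases}$$
By Assumption 2(c), $\ell(z_i,y)-\ell(z_{i+1},y)$ is non-decreasing in $y$ on $[z_i,z_{i+1})$. On this interval $\Phi$ can therefore only switch from $z_i$ to $z_{i+1}$, so $\Phi$ is non-decreasing on $\mathcal Y$.

By Assumption 2(b), $\Phi(y)$ minimizes $\ell(\cdot,y)$ over $\hat{\mathcal Y}$. It follows that $\Phi$ is onto, since a missed value would be redundant. Comparing (1) with (2), it also follows that $\mathcal L(\mathsf{RR\text{-}on\text{-}Bins}^\Phi_\varepsilon;P)=C(\hat{\mathcal Y})=\lambda$. $\blacksquare$

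Since $\mathsf{RR\text{-}on\text{-}Bins}^\Phi_\varepsilon$ is $\varepsilon$-DP, Lemmas 4 and 5 together prove Theorem 3.

## 4 Related Work

Theorem 3 is due to Ghazi et al. (2023), who also give a dynamic program for the optimal bins. Their proof, which adapts the signature matrices of Ghosh et al. (2012), is the only earlier one we know of. Like ours, it uses compactness to show that the optimum is attained. Kairouz et al. (2016) proved that the larger class of staircase mechanisms contains an optimum for many utilities, and Badanidiyuru et al. (2023) used that class to study optimal unbiased label randomizers.

The work closest to ours in method is that of E. Ghazi et al. (2026), who prove an analogous theorem for binary hypothesis testing. They refine an extreme channel to a staircase channel, show by perturbation that each output favors a contiguous set of inputs, and peel the resulting interval system into partitions. Our random shift plays the role of their peeling step. The difference is that our intervals are sets of *outputs* and are supplied by the loss itself, so the refinement and perturbation steps are not needed. For three or more hypotheses, Ravi (2026) randomly rounds a staircase channel to randomized response on blocks, keeping a constant fraction of certain utilities.

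Our tools come from several places. The measure $\mu$ in (3) is, up to scaling, the *privacy blanket* of Balle et al. (2019). Sampling at equally spaced quantiles is *systematic sampling* (Madow, 1949), and dependent rounding is an established way to prove integrality (Bertsimas et al., 1999). The conditions $\nu_y\le\rho$ and $\nu_y(\mathbb R)=1$ are the constraints of the facility location LP, with $\rho$ as the opening variables and $\nu_y$ as the assignment of client $y$. Such relaxations are known to be exact on lines; see Kolen (1983) for facility location on trees, and Hajiaghayi et al. (2014) for fault-tolerant $k$-median on a line. Equations (5) and (6) reprove a form of this known fact. To our knowledge, its connection to optimal DP mechanisms through (4) is new.

## 5 Conclusions and Future Directions

We derived the optimality of $\mathsf{RR\text{-}on\text{-}Bins}$ from one decomposition and one rounding step. The proof also separates the roles of the hypotheses: Assumption 2(b) drives the lower bound, (a) gives attainment, and (c) makes the bins intervals.

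Two directions seem natural. First, the rounding need not preserve the mean of the output, and it would be interesting to find a counterpart for unbiased randomizers. Second, (4) holds on any output space, whereas (6) uses the order of the line. One may ask how much randomized response on bins can lose for vector-valued labels.

## References

A. Badanidiyuru, B. Ghazi, P. Kamath, R. Kumar, E. Leeman, P. Manurangsi, A. V. Varadarajan, and C. Zhang. Optimal unbiased randomizers for regression with label differential privacy. In *NeurIPS*, 2023. arXiv:2312.05659.

B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24:105–114, 1999.

K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. In *COLT*, 2011.

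C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

B. Ghazi, P. Kamath, R. Kumar, E. Leeman, P. Manurangsi, A. V. Varadarajan, and C. Zhang. Regression with label differential privacy. In *ICLR*, 2023. arXiv:2212.06074.

E. Ghazi, J. Nasser, F. Calmon, and I. Issa. Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443, 2026.

A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41(6):1673–1693, 2012.

M. Hajiaghayi, W. Hu, J. Li, S. Li, and B. Saha. A constant factor approximation algorithm for fault-tolerant $k$-median. In *SODA*, 2014. arXiv:1307.2808.

P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 17, 2016.

A. Kolen. Solving covering problems and the uncapacitated plant location problem on trees. *European Journal of Operational Research*, 12:266–278, 1983.

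W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354, 1949.

N. Ravi. Structure and complexity of optimal locally private channels for M-ary hypothesis testing. arXiv:2612.28090, 2026.

S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 60:63–69, 1965.

## A Extension to Infinitely Supported Priors

Ghazi et al. (2023, Appendix A.1) extend Theorem 3 to arbitrary priors on a bounded interval, provided that $\ell$ is also Lipschitz in each argument. Our proof gives the extension without this condition. Here $y\mapsto M_y(B)$ is required to be measurable for each Borel set $B$, so that $\mathcal L(\mathcal M;P)$ is defined.

**Theorem 6.** *Let $\ell$ satisfy Assumption 2. The conclusion of Theorem 3 holds for every Borel probability distribution $P$ on a bounded set $\mathcal Y\subseteq[a,b]$.*

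*Proof.* The loss is continuous in its first argument and piecewise monotone in its second. It is thus jointly Borel, and Tonelli's theorem justifies the exchanges of integrals in Section 3. By Assumption 2(c), each $\ell(z,\cdot)$ is bounded on $[a,b]$, so all costs are finite. We repeat both stages with $\mathcal Y$ in place of $\operatorname{supp}(P)$. Finiteness of the support was used in three further places.

*The measure $\mu$.* For a Borel set $B$, define
$$\mu(B):=\inf\sum_i M_{y_i}(B_i),$$
where the infimum is over finite Borel partitions $(B_i)$ of $B$ and labels $y_i\in\mathcal Y$. Partitions of two disjoint sets combine into a partition of their union, and a partition of the union restricts to each of them. Hence $\mu$ is finitely additive. The trivial partition gives $\mu\le M_y$, which makes $\mu$ countably additive. Privacy gives $M_y(B)=\sum_iM_y(B_i)\le e^\varepsilon\sum_iM_{y_i}(B_i)$, so $M_y\le e^\varepsilon\mu$. This proves (3), and the rest of Lemma 4 is unchanged.

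*The bound on $|Z|$.* We use an estimate that also appears in Ghazi et al. (2023). Let $\alpha:=\inf_zC(\{z\})\ge\lambda$. Dropping the minimum from (2) gives
$$C(Z)\ge\frac{|Z|}{|Z|+t}\,\alpha .$$
If $\alpha=\lambda$, singletons already approach the infimum. Otherwise, all sufficiently large multisets cost at least $(\alpha+\lambda)/2>\lambda$. In both cases, $\lambda$ is the infimum over $|Z|\le k$ for some finite $k$.

*Continuity of $C$.* For $z,y\in[a,b]$, parts (b) and (c) of Assumption 2 give
$$\ell(z,y)\le\max\{\ell(a,y),\ell(b,y)\}\le\max\{\ell(a,b),\ell(b,a)\}.$$
By part (a) and bounded convergence, $C$ is continuous on each $[a,b]^n$. The rest of Lemma 5 is unchanged. $\blacksquare$
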